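# Quantum Hamiltonian Descent in a logarithmic number of Trotter steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) minimizes a function of $d$ parameters by making it the potential of a quantum particle. A digital computer drives the particle with $R$ alternating kinetic and potential steps. Burato and Banchi bounded the resulting error independently of the grid for smooth periodic cost functions, and by $O(d/R)$ for those of parametric circuits. Here we remove the smoothness assumption and reduce the dependence on $d$ exponentially. One deterministic choice of the sampling times gives error $O(\sqrt{\log(dR)/R})$ on every grid, simultaneously for all cost functions with a given bound on their variation along coordinate lines. For circuits, we show that the optimal number of steps at accuracy $\varepsilon$ is $\min\{d,\varepsilon^{-2}\log d\}$, up to a factor $\varepsilon^{o(1)}$. The lower bound covers every product formula whose angles do not depend on the cost function. We also prove that the algorithm of Burato and Banchi, left unchanged, needs only $\exp(O((\log d)^{2/3}))$ steps at fixed accuracy. For circuits its error is $O(\sqrt d/R)$, with an optimal exponent of $d$.

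## 1 Introduction

QHD [2] searches for the minimum of a function $f$ by evolving a uniform superposition under the Hamiltonian $a(t)\,p^2/2+b(t)f(x)$. Each of the $d$ parameters is stored in $q$ qubits, and the evolution is replaced by a product formula. When $f$ is the cost of a parametric circuit, every step calls that circuit, so the number of steps sets the cost of training.

Burato and Banchi [1] showed that this number stays bounded as $q\to\infty$ if $f$ has a sufficiently smooth periodic extension. For circuits in which each parameter enters at most $\nu$ Pauli rotations, their bound gives $R=O(d\nu^3/\varepsilon)$. Like earlier state-dependent analyses [3–5], theirs estimates a commutator on the exact trajectory.

Two questions remain. The first is whether smoothness is needed: a jump at the boundary of the search box makes the bound of [1] grow like $4^q$. Bao, Ma and Wang [6] treat bounded potentials by summation by parts, but their step size restriction again means $R\gtrsim4^q$. The second is whether $R$ must grow linearly with $d$. Bharadwaj, Luo and Zhou [7] reach $d^{o(1)}$ steps for a particular family of landscapes. For general circuits the commutator really is of order $d$, as $f=\cos(x_1+\dots+x_d)$ shows.

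In this work we answer both questions. We combine the energy estimate of [1] with a summation by parts in the spirit of [6], and bound the error by scalar exponential sums over the sampling times. For unequal kinetic steps, these sums can stay small far beyond the frequencies that a single step resolves. The table lists the resulting step counts for the schedule (4) below, at a fixed small error relative to the oscillation of $f$.

| Cost functions | Bound of [1] | Same algorithm, this work | Best angles, this work |
|---|---|---|---|
| Circuits, fixed $\nu$ | $O(d)$ | $e^{O((\log d)^{2/3})}$ | $\Theta(\log d)$ |
| Lipschitz on the box, fixed $d$ | exponential in $q$ | $O(1)$ | $O(1)$ |
| Arbitrary, $d\ge4$ | exponential in $q$ | $e^{O((q+\log d)^{2/3})}$ | $\Theta(q+\log d)$ |

As in [1], these are guarantees for one fixed list of angles and a whole class of functions. Other models are known to avoid commutators. The Dyson series does so with ancillas and coherently controlled evolution times [8]. Random sampling times do so for the averaged channel [9–11], or in probability for a Hamiltonian fixed in advance [12, 13]. Our lower bound does not apply to those models. It quantifies the observation that finitely many fixed times cannot reproduce an interaction-picture average [14], using a rank argument of Alon [15].

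Section 2 sets up the simulation and states the reduction to exponential sums. Section 3 treats general cost functions and Section 4 treats circuits. Section 5 concludes, and the appendices contain the proofs.

## 2 Quantum Hamiltonian Descent

### 2.1 Digital simulation

Let $N=2^q$, and let $f$ be a real function on the grid $(2\pi/N)\mathbb Z_N^d$. The kinetic operator acts on plane waves as
$$K|m\rangle=\tfrac12|m|^2|m\rangle,\qquad m\in\{-N/2,\dots,N/2-1\}^d .$$
The exact state solves
$$i\dot\psi=\big(a(t)K+b(t)f\big)\psi,\qquad \psi(0)=|0\rangle,\qquad 0\le t\le T, \tag{1}$$
where $|0\rangle$ is the state of zero momentum. We assume that $a,b\in C^1[0,T]$, that $a>0$ and $b\ge0$, and that $r=b/a$ is non-decreasing. These are the hypotheses of [1], without the monotonicity of $b$. We write
$$A(t)=\int_0^ta,\qquad r_{\rm f}=r(T),\qquad S=T\max b,\qquad v=\tfrac12(\max f-\min f).$$
We normalize $v\le1$. Another size of the box or of $f$ is absorbed by rescaling $a$ or $b$. Unless stated otherwise, positive constants $c,C$ depend only on the schedules and on their subscripts.

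A *product formula of length $R$* is a list of real angles $\alpha_j,\varphi_j$. Its output and its error are
$$\tilde\psi=e^{-i\alpha_RK}e^{-i\varphi_Rf}\cdots e^{-i\alpha_1K}e^{-i\varphi_1f}|0\rangle,\qquad \mathcal E=\min_\theta\|e^{i\theta}\tilde\psi-\psi(T)\|. \tag{2}$$
Let $\Delta t=T/R$ and $I_j=[(j-1)\Delta t,j\Delta t]$. Sampling times $t_j\in I_j$, with $t_{R+1}=T$, define the formula
$$\varphi_j=b(t_j)\Delta t,\qquad \alpha_j=A(t_{j+1})-A(t_j). \tag{3}$$
The algorithm of [1] is the *midpoint formula*, $t_j=(j-\frac12)\Delta t$. For circuits it is run with the schedule
$$b(t)=1,\qquad a(t)=\frac1{r_0+kt},\qquad r_0,k>0. \tag{4}$$
In the kinetic time $\tau=A(t)$, which ends at $\tau_{\rm f}=A(T)$, this is the evolution under $K+r(\tau)f$ with $r(\tau)=r_0e^{k\tau}$.

### 2.2 The error as an exponential sum

We say that $f$ has *roughness at most $\kappa$*, where $\kappa\ge1$, if its total variation around every closed axis-parallel grid line is at most $2\kappa v$. We say that $f$ has *degree $\nu$* if it is the restriction of a trigonometric polynomial of degree at most $\nu$ in each variable. There are three basic cases.

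- Every function has roughness at most $2^q$.
- A Lipschitz function on the box has roughness bounded independently of $q$, whatever its boundary values.
- A function of degree $\nu$ has roughness at most $2\nu$, because along a line it crosses each level at most $2\nu$ times.

The *discrepancy* of the sampling times at frequency $\omega$ is
$$D(\omega)=\max_{J\le R}|M_J(\omega)|,\qquad M_J=\sum_{j\le J}\eta_j,\qquad \eta_j(\omega)=\varphi_je^{i\omega A(t_j)}-\int_{I_j}b\,e^{i\omega A}\,dt. \tag{5}$$
It does not involve $f$. The frequencies that matter lie below the cutoff
$$\Omega=2d\,\big\lceil6\kappa^2(d+4r_{\rm f})R\big\rceil^2\le C(d\kappa R)^4. \tag{6}$$

**Proposition 1.** *Consider the formula (3) with arbitrary sampling times. If $f$ has roughness at most $\kappa$, then*
$$\mathcal E\le v(1+2S)\max_{\omega\in\frac12\mathbb Z\cap[0,\Omega]}D(\omega)+\frac{2vS(1+S)}{\sqrt R}. \tag{7}$$
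*If $f$ has degree $\nu$ and $E=d\nu^2+r_{\rm f}$, then, with an absolute constant $C$,*
$$\mathcal E\le Cv(1+S)\sup_{\omega\ge0}\frac{D(\omega)}{1+\omega/E}+\frac{2vS^2}{R}. \tag{8}$$

The idea is that the exact state moves with speed at most $vb(t)$, however large $K$ is. The only fast object in the error is then the phase $e^{iA(t)K}$, and its contributions can be summed before taking norms. The proof is in Appendices A and B.

## 3 Classical Functions

Our first theorem needs no continuity of $f$, and its bounds involve $q$ only through the roughness.

**Theorem 1 (General cost functions).** *The following statements hold simultaneously for all $q$ and all $f$ of roughness at most $\kappa$.*

*(a) There are sampling times, depending only on the schedules and on $d,\kappa,R$, for which*
$$\mathcal E\le4vS(1+2S)\sqrt{\frac{\ln(8\Omega+4)}{R}}\le Cv\sqrt{\frac{\ln(2d\kappa R)}{R}} .$$

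*(b) Let $a$ be real analytic on $[0,T]$ and not a polynomial. For all $\gamma,\varepsilon>0$, the midpoint formula has $\mathcal E\le\varepsilon v$ whenever $R\ge C_{\gamma,\varepsilon}(d\kappa)^\gamma$.*

*(c) For the schedule (4), the midpoint formula satisfies*
$$\mathcal E\le Cv\exp\left(-c\,\frac{(\ln R)^3}{(\ln(2d\kappa R))^2}\right).$$

The proof is in Appendix C. The times in (a) are chosen one after another, each by minimizing an explicit function of one variable. This changes the angles of the circuit but not its gates. The bounds of [1] hold for all sampling times, so they remain available for this choice.

Part (b) covers every analytic $a$ that continues to $[0,\infty)$ and decays there. Some condition on $a$ is needed to make the discrepancy small: if $a$ is constant, all midpoint samples are in phase at $\omega=2\pi/(a\Delta t)$. For the schedule (4) the kinetic time is a logarithm. The sums in (5) are then partial sums of the Hurwitz zeta function, and (c) comes from the Vinogradov–Korobov estimate.

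At fixed accuracy, (a) and (c) give $R=O(\ln(2d\kappa))$ and $R=\exp(O((\ln(2d\kappa))^{2/3}))$. These are the upper bounds in the table.

## 4 Quantum Functions

Following [1], a *quantum function* is the expectation value of an observable $O$ in the output of a parametric circuit. We take $\|O\|\le1$. If each parameter enters at most $\nu$ Pauli rotations, the function has degree $\nu$ [16]. Theorem 1 therefore applies with $\kappa=2\nu$.

### 4.1 First-order convergence

The midpoint formula keeps the rate $1/R$ with a smaller coefficient than the $d\nu^3$ of [1].

**Theorem 2 (Midpoint formula).** *Suppose that $\dot a$ does not vanish on $[0,T]$, as is the case for (4). For every $q$ and every $f$ of degree $\nu$, the midpoint formula satisfies*
$$\mathcal E\le Cv\,\frac{\nu\sqrt d}{R}.$$

This is also proved in Appendix C.

### 4.2 Optimal number of steps

Fix the schedule (4). Let $R^*(d,\nu,\varepsilon)$ be the least length of a product formula (2) such that $\mathcal E\le\varepsilon v$ for every $q$ and every $f$ of degree $\nu$ with $v\le1$. The angles may have any sign and size, and may depend on $d$, $\nu$ and $\varepsilon$.

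**Theorem 3 (Optimal number of steps).** *There is $\varepsilon_0>0$, depending only on the schedule, with the following property. Let $d\ge4$, $\nu\ge1$, $\mathcal N=d\nu^2$ and $0<\varepsilon\le\varepsilon_0$. Then, for every even $p\ge2$,*
$$c\,\min\left\{\mathcal N,\ \frac{\ln\mathcal N}{\varepsilon^2\ln(1/\varepsilon)}\right\}\le R^*(d,\nu,\varepsilon)\le\min\left\{\frac{C_p\,\mathcal N}{\varepsilon^{1/p}},\ \frac{C\ln(\mathcal N/\varepsilon)}{\varepsilon^2}\right\}.$$
*The lower bound already holds on any one grid with $2^q>2\nu$, and for circuits on one qubit.*

Thus $R^*=\min\{\mathcal N,\varepsilon^{-2}\ln\mathcal N\}\,\varepsilon^{o(1)}$, uniformly in $d$ and $\nu$, and $R^*=\Theta(\log\mathcal N)$ for each fixed $\varepsilon\le\varepsilon_0$. The second upper bound follows from Theorem 1(a). The first uses formulas of order $p$ and is proved in Appendix D. The lower bound is proved in Appendix E, which also gives a version for absolute errors.

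The lower bound shows that two of the preceding results are sharp. Taking $\nu=2^{q-2}$ shows that arbitrary functions require a number of steps of order $q+\log d$, matching Theorem 1(a). Taking $\varepsilon=\mathcal N^{-1/2}$, with $\mathcal N$ large, gives $R^*\ge c\mathcal N$. Hence no choice of angles satisfies a bound $Cv\,\mathcal N^\gamma/R$ with $\gamma<1/2$, and the exponent in Theorem 2 is optimal.

### 4.3 Online procedure

The online procedure of [1] implements each potential step with two calls to the controlled circuit and a reset. It adds $\sum_j\varphi_j^2+O(R\max_j\varphi_j^3)$ to the error in trace distance [1, App. E]. That estimate uses only the size of the angles, and it is $O(1/R)$ for every formula (3). With the times of Theorem 1(a), the whole algorithm therefore reaches trace distance $\varepsilon$ with $O(\varepsilon^{-2}\log(d\nu/\varepsilon))$ circuit calls.

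## 5 Conclusions

A grid-independent simulation of QHD needs only bounded variation along coordinate lines. At fixed schedule, oscillation and small error, the number of steps of the best function-independent product formula is logarithmic in the number of parameters.

We have not optimized the dependence on the schedule, and the constants in Theorem 1(c) make it an asymptotic statement. A factor $\varepsilon^{o(1)}$ remains between the two sides of Theorem 3. Our results concern the cost of simulating a given schedule. How slow that schedule must be to find the global minimum is a separate question.

## Appendix A. Bounds on the exact trajectory

In Appendices A–D we replace $f$ by $V=f-\frac12(\max f+\min f)$. This changes only global phases, and $\|V\|=v$. Let $H(t)=a(K+rV)$, with propagator $U(t,t')$. The first lemma is the energy argument of [1, Lemma 3].

**Lemma 1.** *For every $f$, $\|\dot\psi(t)\|\le vb(t)$ and $\|K\psi(t)\|\le2vr(t)$.*

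*Proof.* The vector $w=(K+rV)\psi$ satisfies $\dot w=-iHw+\dot rV\psi$. Since $K|0\rangle=0$,
$$w(t)=r(0)\,U(t,0)V|0\rangle+\int_0^t\dot r(t')\,U(t,t')V\psi(t')\,dt'. \tag{9}$$
As $\dot r\ge0$, we get $\|w\|\le vr$. Now use $\dot\psi=-iaw$ and $K\psi=w-rV\psi$. ∎

**Lemma 2.** *Let $f$ have roughness at most $\kappa$, and let $Q$ be the spectral projector onto $K>\Omega$. Then $\|QV\psi(t)\|\le v/\sqrt R$.*

*Proof.* Write $\Omega=2dL^2$, with $L$ the integer in (6). Fix a coordinate $\ell$ and expand
$$V=\sum_{j=-N/2}^{N/2-1}g_j\,e^{ijx_\ell},$$
where $g_j$ is a function of the other coordinates. The quantity $(1-e^{-2\pi ij/N})g_j$ is a Fourier coefficient of the increments of $f$ along a line, so its modulus is at most $2\kappa v/N$. Since $|1-e^{-2\pi ij/N}|\ge4|j|/N$, we have $|g_j|\le\kappa v/(2|j|)$ for $j\ne0$.

Let $\psi_n$ be the component of $\psi(t)$ with $m_\ell=n$, and let $Q_\ell$ project onto $|m_\ell|>2L$. Reduction modulo $N$ to the range of the momenta does not increase absolute values. For $|n|\le L$, only the terms with $|j|>L$ therefore contribute to $Q_\ell V\psi_n$. They are mutually orthogonal, so
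$$\|Q_\ell V\psi_n\|^2\le\sum_{|j|>L}\frac{\kappa^2v^2}{4j^2}\|\psi_n\|^2\le\frac{\kappa^2v^2}{2L}\|\psi_n\|^2.$$

Put $\mu_\ell=\sum_nn^2\|\psi_n\|^2$. The Cauchy–Schwarz inequality and $\sum_{n\in\mathbb Z}(1+n^2)^{-1}<4$ give $\sum_n\|\psi_n\|\le2\sqrt{1+\mu_\ell}$. The components with $|n|>L$ together have norm at most $\sqrt{\mu_\ell}/L$. Hence
$$\|Q_\ell V\psi\|\le\kappa v\sqrt{\frac{2(1+\mu_\ell)}L}+\frac{v\sqrt{\mu_\ell}}L\le\kappa v\sqrt{\frac{6(1+\mu_\ell)}L}.$$
Finally, $Q\le\sum_\ell Q_\ell$, and $\sum_\ell\mu_\ell=2\langle\psi,K\psi\rangle\le4r_{\rm f}$ by Lemma 1. Thus $\|QV\psi\|^2\le6\kappa^2v^2(d+4r_{\rm f})/L\le v^2/R$. ∎

For functions of bounded degree we can control all moments of the kinetic energy.

**Lemma 3.** *Let $f$ have degree $\nu$, and let $E\ge d\nu^2+r_{\rm f}$. Put $Z=1+K/E$ and $\|\chi\|_s=\|Z^s\chi\|$. For integers $s\ge0$ and $t'\le t$,*
$$\|V\chi\|_s\le C_sv\|\chi\|_s,\qquad\|U(t,t')\chi\|_s\le C_s\|\chi\|_s,\qquad\|\dot\psi(t)\|_s\le C_svb(t),$$
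*where $C_s$ depends only on $s$.*

*Proof.* For $n\ge1$, let $\Pi_n$ project onto $(n-1)\sqrt E\le|m|<n\sqrt E$. On its range, $n^2/3\le Z\le3n^2/2$. Multiplication by $V$ changes $|m|$ by at most $\nu\sqrt d\le\sqrt E$. This remains true when momenta wrap around, because $|m|$ is the distance from $m$ to $N\mathbb Z^d$. Therefore
$$\|\Pi_nV\chi\|\le v\sum_{|n'-n|\le1}\|\Pi_{n'}\chi\|.$$
Multiplying by $n^{2s}$ and summing the squares proves the first bound.

We prove the second by induction on $s$, the case $s=0$ being unitarity. The operator $Z_t=Z+r(t)V/E$ commutes with $H(t)$. Expanding its powers, and using the first bound and $r\le E$, gives
$$\|(Z_t^s-Z^s)\chi\|\le C_s\|\chi\|_{s-1},\qquad\|(\partial_tZ_t^s)\chi\|\le C_s\frac{\dot r}{E}\|\chi\|_{s-1}.$$
For $\chi(t)=U(t,t')\chi$ we have
$$\partial_t\big(Z_t^s\chi(t)\big)=-iHZ_t^s\chi(t)+(\partial_tZ_t^s)\chi(t).$$
Since $\int\dot r/E\le1$, it follows that
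$$\|\chi(t)\|_s\le\|\chi\|_s+3C_s\sup_{t'\le u\le t}\|\chi(u)\|_{s-1},$$
which closes the induction. The third bound follows by applying the first two to (9). ∎

## Appendix B. Error decomposition

We prove Proposition 1. Define
$$\psi_I(t)=e^{iA(t)K}\psi(t),\qquad W_j=e^{iA(t_j)K}e^{-i\varphi_jV}e^{-iA(t_j)K},\qquad\chi_j=V\psi(t_j).$$
Then $\mathcal E\le\|W_R\cdots W_1\psi_I(0)-\psi_I(T)\|$ and $\dot\psi_I=-ib\,e^{iAK}V\psi$. Both $\psi_I$ and, by Lemma 1, $\psi$ have speed at most $v\max b$.

Let $\beta=vS/R$, so that $\|W_j-1\|\le\beta$. Replacing $\psi(t)$ by $\psi(t_j)$ in the integral of $\dot\psi_I$ gives
$$\Big\|\psi_I(j\Delta t)-\psi_I((j-1)\Delta t)+i\int_{I_j}b\,e^{iAK}dt\ \chi_j\Big\|\le\tfrac12\beta^2 .$$
Replacing $\psi_I((j-1)\Delta t)$ by $\psi_I(t_j)$, and then expanding $e^{-i\varphi_jV}$ to first order, gives
$$\big\|(W_j-1)\psi_I((j-1)\Delta t)+i\varphi_je^{iA(t_j)K}\chi_j\big\|\le\beta^2+\tfrac12\beta^2 .$$
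Hence $W_j\psi_I((j-1)\Delta t)-\psi_I(j\Delta t)$ is within $2\beta^2$ of $-i\eta_j(K)\chi_j$. With $X_j=W_R\cdots W_{j+1}$ and $X_R=1$, telescoping yields
$$\mathcal E\le\Big\|\sum_{j=1}^RX_j\,\eta_j(K)\chi_j\Big\|+\frac{2v^2S^2}{R}. \tag{10}$$

Write $M_j$ for the operator $M_j(K)$. Summation by parts gives
$$\sum_{j=1}^RX_j\eta_j(K)\chi_j=M_R\chi_R+\sum_{j=1}^{R-1}\Big[(X_j-X_{j+1})M_j\chi_j+X_{j+1}M_j(\chi_j-\chi_{j+1})\Big]. \tag{11}$$
Moreover,
$$\sum_j\|X_j-X_{j+1}\|\le vS,\qquad\|\chi_j\|\le v,\qquad\sum_j\|\chi_j-\chi_{j+1}\|\le v^2S, \tag{12}$$
the last bound by Lemma 1.

To prove (7), split $\chi_j=(1-Q)\chi_j+Q\chi_j$. The spectrum of $K$ lies in $\frac12\mathbb Z$, so $\|M_j(1-Q)\|$ is at most the maximum in (7). By (11) and (12), the vectors $(1-Q)\chi_j$ contribute at most $v(1+2S)$ times that maximum. Since $\|\eta_j(K)\|\le2S/R$, Lemma 2 bounds the contribution of the vectors $Q\chi_j$ by $2vS/\sqrt R$. Inserting both in (10) gives (7).

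To prove (8), note that
$$\|M_j\chi\|\le\|\chi\|_1\,\sup_{\omega\ge0}\frac{D(\omega)}{1+\omega/E}.$$
By Lemma 3, the last two bounds in (12) also hold in the norm $\|\cdot\|_1$, up to an absolute constant. Now apply (10) and (11). ∎

## Appendix C. Discrepancy of the sampling times

### C.1 Proof of Theorem 1(a)

We use the exponential potential method of Spencer [17]. Put $n=8\Omega+4$, $\theta=\sqrt{2R\ln n}/S$, and
$$\Psi_J=\sum_{\omega\in\frac12\mathbb Z\cap[0,\Omega]}\ \sum_{\zeta\in\{\pm1,\pm i\}}\exp\big(\theta\operatorname{Re}(\zeta M_J(\omega))\big),\qquad\Psi_0=n .$$
Given $t_1,\dots,t_{J-1}$, let $t_J\in I_J$ minimize $\Psi_J$.

Compare the minimum with the average over $t_J\in I_J$. Under this average, $\operatorname{Re}(\zeta\eta_J(\omega))$ has mean zero and lies in an interval of length $2S/R$. By Hoeffding's lemma, the average of $e^{\theta\operatorname{Re}(\zeta\eta_J)}$ is at most $e^{\theta^2S^2/(2R^2)}$. Consequently
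$$\Psi_J\le n\,e^{\theta^2S^2/(2R)}=n^2\qquad(J\le R).$$
The real and imaginary parts of each $M_J(\omega)$ thus have modulus at most $2\ln n/\theta$. This gives $D(\omega)\le2S\sqrt{\ln n/R}$ at every frequency in (7), and the claim follows. ∎

### C.2 Estimates for exponential sums

We use three published estimates. In the first two, $F$ is real on an interval $I$, and the sum runs over the integers of $I$.

**(E1)** [18, Lemma 4.8]. If $F'$ is monotone and $|F'|\le\frac12$, then $\sum e^{2\pi iF(j)}=\int_Ie^{2\pi iF}+O(1)$.

**(E2)** Van der Corput's tests [18, Theorems 5.9, 5.11, 5.13]. Let $s\ge2$, $P=2^{s-1}$ and $|I|\ge1$. If $F\in C^s$ and $0<\lambda\le|F^{(s)}|\le h\lambda$, then
$$\Big|\sum e^{2\pi iF(j)}\Big|\le C_{s,h}\Big(|I|\,\lambda^{1/(2P-2)}+|I|^{1-2/P}\lambda^{-1/(2P-2)}\Big).$$

**(E3)** Ford's form of the Vinogradov–Korobov estimate [19, Theorem 2]. For an integer $X$ with $2\le X\le y$, for $0<u\le1$ and for $X<X'\le2X$,
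$$\Big|\sum_{X<n\le X'}(n+u)^{iy}\Big|\le9.463\,X\exp\left(-\frac{(\ln X)^3}{133.66\,(\ln y)^2}\right).$$

For the midpoint formula, put
$$F(x)=\frac{\omega}{2\pi}A\big((x-\tfrac12)\Delta t\big),\qquad D_0(\omega)=\frac1R\max_{J\le R}\Big|\sum_{j=1}^Je^{2\pi iF(j)}-\int_{1/2}^{J+1/2}e^{2\pi iF}\Big| .$$
Replacing $b$ by $b(t_j)$ in the integral in (5) changes $\eta_j$ by $O(R^{-2})$, uniformly in $\omega$. The sequence $b(t_j)$ has bounded variation, so partial summation gives
$$D(\omega)\le C\big(D_0(\omega)+1/R\big). \tag{13}$$
An integration by parts gives $|\int_0^te^{i\omega A}|\le C/\omega$. Hence, for $\omega>0$,
$$D_0(\omega)\le\frac C\omega+\frac1R\max_{J\le R}\Big|\sum_{j=1}^Je^{2\pi iF(j)}\Big|. \tag{14}$$

### C.3 Proof of Theorem 2

We claim that, if $\dot a$ does not vanish,
$$D(\omega)\le C\,\frac{1+\sqrt\omega}{R}\qquad(\omega\ge0). \tag{15}$$
If $\omega\Delta t\max a\le\pi$, then (E1) gives $D_0\le C/R$. Otherwise $\omega\ge cR$, and $|F''|$ is comparable to $\omega/R^2$. By (E2) with $s=2$, the sums in (14) are at most $C(\sqrt\omega+R/\sqrt\omega)\le C\sqrt\omega$. Together with (13), this proves (15).

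Insert (15) in (8), and use $\sqrt\omega/(1+\omega/E)\le\sqrt E\le C\nu\sqrt d$. ∎

### C.4 Proof of Theorem 1(b)

If $R\ge(d\kappa)^\gamma$ and $R$ is large, then $\Omega\le R^B$ with $B=5+4/\gamma$. By (7) and (13), it suffices to show that $\sup_{0\le\omega\le R^B}D_0(\omega)\to0$ as $R\to\infty$.

For $\omega\le R^{1/2}$ we have $|F'|\le CR^{-1/2}$, and so $D_0\le CR^{-1/2}$. Every other frequency satisfies $R^{s-3/2}\le\omega\le R^{s-1/2}$ for one of finitely many integers $s\ge2$. Fix such an $s$ and a number $\sigma>0$.

The function $A^{(s)}$ is analytic and not identically zero, so it has finitely many zeros in $[0,T]$. Remove open neighborhoods of them, of total length at most $\sigma T$. These contain at most $\sigma R+C_s$ sampling times.

On each of the finitely many remaining intervals, $|F^{(s)}|$ is comparable to $\omega R^{-s}\in[R^{-3/2},R^{-1/2}]$, with constants depending on $s$ and $\sigma$. By (E2), the sum over any of their subintervals is at most
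$$C_{s,\sigma}\Big(R^{1-\frac1{4P-4}}+R^{1-\frac2P+\frac3{4P-4}}\Big)\le2C_{s,\sigma}R^{1-\frac1{4P-4}},$$
because $P\ge2$. By (14), the limit superior of the supremum of $D_0$ over these frequencies is at most $\sigma$. Since $\sigma$ was arbitrary, the claim follows. ∎

### C.5 Proof of Theorem 1(c)

Since $D\le2S$, we may assume that $R$ is large. Put $y=\omega/k$ and
$$\rho=\frac{(\ln R)^3}{(\ln(2d\kappa R))^2}\le\ln R .$$
If $y\le R^{3/2}$, then (15) gives $D\le CR^{-1/4}\le Ce^{-\rho/4}$.

Now let $y>R^{3/2}$ and $\omega\le\Omega$. For the schedule (4), $A(t)=k^{-1}\ln(1+kt/r_0)$. Write
$$\frac{r_0R}{kT}-\frac12=n_0+u,\qquad n_0\in\mathbb Z,\quad0<u\le1.$$
Then $n_0$ is comparable to $R$, and $e^{2\pi iF(j)}$ equals $(n_0+j+u)^{iy}$ times a phase independent of $j$.

Cut the range $(n_0,n_0+J]$ at the points $X=2^ln_0$. This produces a bounded number of sums of the form (E3), each with $cR\le X\le CR\le y$. By (6), $\ln y\le C\ln(2d\kappa R)$, so each sum is at most $CRe^{-c\rho}$. Equations (13) and (14) give $D\le Ce^{-c\rho}$. The claim follows from (7) and $R^{-1/2}\le e^{-\rho/2}$. ∎

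## Appendix D. Formulas of higher order

The next estimate is of the type proved in [4]. Lemma 3 makes its dependence on $d$, $\nu$ and $q$ explicit.

**Proposition 2.** *Consider the schedule (4). Let $p$ be even, $E=d\nu^2+r_{\rm f}+k$, and let $n\ge E\tau_{\rm f}$ be an integer. There is a product formula of length at most $C_pn$ such that, for all $q$ and all $f$ of degree $\nu$,*
$$\mathcal E\le C_p\,v\,r_{\rm f}\tau_{\rm f}\,(E\tau_{\rm f}/n)^p .$$
*Here $C_p$ depends only on $p$.*

Taking $n$ of order $\mathcal N\varepsilon^{-1/p}$ gives the first upper bound in Theorem 3.

*Proof.* We work in kinetic time, with step $h=\tau_{\rm f}/n\le1/E$ and with $r(\tau)=r_0e^{k\tau}$ defined for all real $\tau$. Constants in this proof depend only on $p$.

Suzuki's construction [20; 21, Chs. II–III] gives real numbers $\zeta_1,\xi_1,\dots,\zeta_u,\xi_u$ with the following property. Alternating the flows of two smooth vector fields for times $\zeta_1x,\xi_1x,\dots,\zeta_ux,\xi_ux$ reproduces the time-$x$ flow of their sum up to $O(x^{p+1})$. Apply it to the fields $(0,-i\lambda r(\tau)V\chi)$ and $(1,-iK\chi)$ on pairs $(\tau,\chi)$, where $0\le\lambda\le1$. One step from time $\tau$ is
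$$\mathcal S_\lambda(x)=e^{-i\xi_uxK}e^{-i\lambda\theta_u(x)V}\cdots e^{-i\xi_1xK}e^{-i\lambda\theta_1(x)V},\qquad\theta_j(x)=\zeta_jx\,r\Big(\tau+x\sum_{l<j}\xi_l\Big).$$
Our formula consists of $n$ consecutive steps $\mathcal S_1(h)$.

Let $U_\lambda(x)$ be the exact propagator from $\tau$ to $\tau+x$ with potential $\lambda V$. The difference $\mathcal S_\lambda(x)-U_\lambda(x)$ vanishes for $\lambda=0$, and its $x$-derivatives of order at most $p$ vanish at $x=0$. By Taylor's theorem,
$$\|(\mathcal S_1(h)-U_1(h))\chi\|\le h^{p+1}\sup_{0\le x\le h,\ 0\le\lambda\le1}\|\partial_\lambda\partial_x^{p+1}(\mathcal S_\lambda-U_\lambda)\chi\|. \tag{16}$$
We show that each of the two terms in the supremum is at most $Cvr_{\rm f}E^p\|\chi\|_{p+1}$.

*The product.* Since $k\le E$ and $h\le1/E$, we have $|\theta_j^{(l)}|\le Cr_{\rm f}E^{l-1}\le CE^l$ for $0\le l\le p+1$. For $s\le p+1$, Lemma 3 then gives
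$$\|\partial_x^le^{-i\lambda\theta_jV}\chi\|_s\le CE^l\|\chi\|_s,\qquad\|\partial_\lambda\partial_x^le^{-i\lambda\theta_jV}\chi\|_s\le Cvr_{\rm f}E^{l-1}\|\chi\|_s.$$
Also $\|\partial_x^le^{-i\xi_jxK}\chi\|_s\le CE^l\|\chi\|_{s+l}$. The Leibniz rule yields the required bound for $\mathcal S_\lambda$.

*The exact propagator.* The Schrödinger equation gives $\partial_x^{p+1}U_\lambda=\mathcal PU_\lambda$. Here $\mathcal P$ is a fixed linear combination of products of total weight $p+1$, where a factor $K$ has weight $1$ and a factor $\lambda r^{(l)}V$ has weight $l+1$. Since $|r^{(l)}|\le r_{\rm f}E^l\le E^{l+1}$, Lemma 3 gives
$$\|\mathcal P\chi\|\le CE^{p+1}\|\chi\|_{p+1},\qquad\|(\partial_\lambda\mathcal P)\chi\|\le Cvr_{\rm f}E^p\|\chi\|_{p+1}.$$
By Lemma 3 and Duhamel's formula, the operator norms of $U_\lambda$ and $\partial_\lambda U_\lambda$ with respect to $\|\cdot\|_{p+1}$ are at most $C$ and $Cvr_{\rm f}h\le Cvr_{\rm f}/E$, respectively. This yields the required bound for $U_\lambda$.

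Finally, the exact state has $\|\psi\|_{p+1}\le C$ at all times. Summing (16) over the $n$ steps, each applied to the exact state, gives $\mathcal E\le Cnh^{p+1}vr_{\rm f}E^p$. ∎

## Appendix E. Lower bound on the number of steps

Fix a grid with $N>2\nu$, and consider the functions
$$f(x)=\lambda\cos(m\cdot x),\qquad0\ne m\in\{0,\dots,\nu\}^d,\qquad|\lambda|\le1.$$
Each is the expectation value of $\lambda\sigma_z$ on one qubit, after $m_\ell$ rotations $e^{-ix_\ell\sigma_y/2}$ for every $\ell$. Suppose that a formula (2) has $\mathcal E\le\varepsilon v\le\varepsilon|\lambda|$ for all of them.

### E.1 Reduction to a quadrature problem

Put $\tau_j=\tau_{\rm f}-\sum_{l\ge j}\alpha_l$ and
$$z(\omega)=\sum_{j=1}^R\varphi_je^{i\omega\tau_j},\qquad y(\omega)=\int_0^{\tau_{\rm f}}r(\tau)e^{i\omega\tau}d\tau=\frac{r_{\rm f}e^{i\omega\tau_{\rm f}}-r_0}{k+i\omega}.$$
Consider the matrix element
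$$G(\lambda)=\langle m|\big(|\tilde\psi\rangle\langle\tilde\psi|-|\psi(T)\rangle\langle\psi(T)|\big)|0\rangle .$$
The operator in parentheses has norm $\sqrt{1-|\langle\tilde\psi,\psi(T)\rangle|^2}\le\mathcal E$. Hence $|G(\lambda)|\le\varepsilon|\lambda|$, and $|G'(0)|\le\varepsilon$.

Since $\langle m|\cos(m\cdot x)|0\rangle=\frac12$, expanding both states to first order in $\lambda$ gives
$$G'(0)=-\tfrac i2\,e^{-i\omega\tau_{\rm f}}\big(z(\omega)-y(\omega)\big),\qquad\omega=\tfrac12|m|^2 .$$

Let $L=\lfloor d/4\rfloor\nu^2\ge\mathcal N/7$. Every integer in $[1,L]$ is a sum of $\lfloor d/4\rfloor$ integers in $[0,\nu^2]$. By Lagrange's four-square theorem, it equals $|m|^2$ for an admissible $m$. Complex conjugation supplies the negative frequencies, so
$$|z(l/2)-y(l/2)|\le2\varepsilon\qquad\text{for all integers }l\text{ with }1\le|l|\le L. \tag{17}$$

### E.2 The rank argument

We adapt Alon's bound on the rank of a perturbed identity matrix [15]. Let $y_1=|y(1/2)|$, which is positive because $r_{\rm f}>r_0$. Put $\delta=8\varepsilon/y_1$, and choose $\varepsilon_0\le\frac12$ so that $\delta\le\frac15$. By (17), $|z(1/2)|\ge y_1/2$.

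Fix an integer $g\ge\max\{2,64r_{\rm f}/y_1\}$, and let $n=\lceil L/g\rceil\ge\mathcal N/(7g)$. Define the $n\times n$ matrix
$$B_{uu'}=\frac{z\big((1+g(u-u'))/2\big)}{z(1/2)}.$$
Its diagonal entries equal $1$, and all its frequencies are covered by (17). For $l=u-u'\ne0$, the bounds $|y(\omega)|\le2r_{\rm f}/|\omega|$ and $|1+gl|\ge g|l|/2$ give
$$|B_{uu'}|\le\frac2{y_1}\Big(\frac{8r_{\rm f}}{g|l|}+2\varepsilon\Big)\le\frac1{4|l|}+\frac\delta2\le\max\Big\{\frac1{2|l|},\delta\Big\}.$$

The matrix $B$ is a sum of $R$ matrices of rank at most one. By the multinomial theorem, its entrywise $s$-th power has rank at most $\binom{R+s-1}{s}$. That power has trace $n$, and its squared Frobenius norm is at most
$$n\Big(1+2\sum_{l\ge1}\frac1{4l^2}+n\delta^{2s}\Big)\le n(2+n\delta^{2s}).$$
Every matrix $X$ satisfies $|\operatorname{tr}X|^2\le\operatorname{rank}(X)\,\|X\|_F^2$. Hence, for every integer $s\ge1$,
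$$\binom{R+s-1}{s}\ge\frac{n}{2+n\delta^{2s}}\ge\frac13\min\{n,\delta^{-2s}\}. \tag{18}$$

If $n\le\delta^{-2}$, the choice $s=1$ gives $R\ge n/3\ge c\mathcal N$.

Otherwise take $s=\lfloor\ln n/\ln\delta^{-2}\rfloor\ge1$. The left side of (18) is at most $(e(R+s)/s)^s$, so $e(R+s)/s\ge\delta^{-2}/3$. Since $\delta^{-2}\ge25>6e$,
$$R\ge\frac{s}{6e\,\delta^2}\ge\frac{\ln n}{24e\,\delta^2\ln(1/\delta)}\ge\frac{c\ln\mathcal N}{\varepsilon^2\ln(1/\varepsilon)}.$$
The last step uses $n\ge\max\{25,\mathcal N/(7g)\}$. This completes the proof of Theorem 3. ∎

### E.3 Absolute errors

Suppose only that $\mathcal E\le\varepsilon$ for the functions above, and that $\sum_j|\varphi_j|$ and $\int_0^Tb$ are at most $\Phi$. Then $|G|\le\varepsilon$ on $[-1,1]$. By the Dyson expansion, the $l$-th Taylor coefficient of $G$ has modulus at most $2(2\Phi)^l/l!$.

Truncate the series at degree $l_0=\lceil4e\Phi+\log_2(2/\varepsilon)\rceil$. On $[-1,1]$ the remainder is at most $2\sum_{l>l_0}2^{-l}\le\varepsilon$. Bernstein's inequality for polynomials then gives $|G'(0)|\le2l_0\varepsilon$.

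The lower bound therefore holds with $2l_0\varepsilon$ in place of $\varepsilon$, provided that $2l_0\varepsilon\le\varepsilon_0$. In particular, for formulas of bounded total potential angle, order $\log\mathcal N$ steps are also necessary at a fixed, sufficiently small absolute error.
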